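\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,norelsize,linesnumbered]{algorithm2e}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Natural}{\mathbb{N}}
\newcommand{\reject}{\ell^{\times}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Rej}{\mathrm{Rej}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}

\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{A Counting Proof of the Performance Guarantees for Weakly Supervised AI Error Correctors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyukin et al.\ used the Dvoretzky--Kiefer--Wolfowitz inequality to bound the probabilities that an AI error corrector accepts a correct decision and rejects a wrong one. We derive both bounds by counting the ways to hold one example out of the data. The proof uses no concentration inequality, allows ties, and gives sharper bounds. The original statement does not say what its probabilities are conditioned on. We prove both inequalities, with their right-hand sides unchanged, given the unordered pool of training and new examples. The bounds averaged over training sets follow at once. An example shows that, for a fixed training set, both can fail.
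\end{abstract}

\section{Introduction}

A trained classifier makes mistakes, and retraining it after each one is rarely practical. An alternative, developed by Gorban and co-workers \cite{gorban2018,gorban2021}, is to attach a small \emph{corrector} which inspects each decision and may veto it. Tyukin et al.\ \cite{source} (see also \cite{journal}) proposed a corrector which compares a scalar score with an empirical quantile of the scores of past errors. Their main theorem gives lower bounds, for every data distribution, on
\begin{enumerate}
\item the probability of accepting a correct decision;
\item the probability of rejecting a wrong decision.
\end{enumerate}

The proof in \cite{source} rests on the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's constant \cite{DKW,Massart}. So does the recent extension to generative models \cite{ermilova}. That inequality is a substantial result: even Reeve's short proof \cite{reeve} needs a reverse martingale, Doob's maximal inequality and a minimax lemma. Uniformity can be avoided by applying Hoeffding's inequality \cite{hoeffding} at one point, as Vovk does for conformal predictors \cite{vovk2012}, but this still requires a tail estimate.

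Here we show that the theorem needs no tail estimate at all. Each bound follows from a single count, and the exponentials in its statement are handled by $e^{-x}\geq 1-x$.

The underlying symmetry argument is classical. The rank count we use for rejection goes back to Wilks's tolerance limits \cite{wilks}. Conditioning on the unordered data, and on the category of the new example, is the basic device of conformal prediction \cite{vovk2005,vovk2012}. The count we use for acceptance is of the kind found in Venn prediction \cite{venn} and conformal risk control \cite{crc}. Our contribution is to show that these counts imply both bounds of \cite{source}, including the one with a data-dependent right-hand side, and to settle in what sense the bounds hold.

Sections~\ref{sec:notation} and~\ref{sec:problem} describe the setting. The theorem and its complete proof are in Section~\ref{sec:theory}, which is followed by a discussion. Section~\ref{sec:example} compares the bounds numerically, and Section~\ref{sec:conclusion} sums up.

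\section{Notation}\label{sec:notation}

We write $\Natural=\{1,2,\dots\}$. For a distribution function $G$ and $b\in(0,1)$, put $G^\dagger(b)=\inf\{s \mid G(s)\geq b\}$. If $G$ is the empirical distribution function of $n$ numbers, then $G^\dagger(b)$ is the $\lceil nb\rceil$-th smallest of them, counting repetitions. For $b\in[0,1]$ and $r\in\Natural$, the bounding functions of \cite{source} are
\begin{align*}
\rho(b,r)&=\sup_{\varepsilon\in(0,1]}\max\{b-\varepsilon,0\}\bigl(1-2e^{-2r\varepsilon^2}\bigr),\\
\psi(b,r)&=\inf_{\varepsilon\in(0,1]}\bigl(2e^{-2r\varepsilon^2}+\min\{1,b+\varepsilon\}\bigr).
\end{align*}

\section{Problem Formulation}\label{sec:problem}

Let $F:\mathcal{U}\to\mathcal{L}=\{\ell_1,\dots,\ell_q\}$ be a classifier, $\Phi:\mathcal{U}\to\Real^d$ a feature map, and $h_1,\dots,h_q:\Real^d\to\Real$ projectors. All are measurable and chosen independently of the data, so we treat them as fixed. The $M$ examples of a training multi-set $\cS$ and one new example $(u,\ell)$ are drawn independently from an arbitrary distribution $P_D$ on $\mathcal{U}\times\mathcal{L}$.

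For class $j$, the \emph{score} of an example $(v,y)$ is $h_j(\Phi(v))$. The example is \emph{positive} if $F(v)=\ell_j=y$, and \emph{negative} if $F(v)=\ell_j\neq y$. Let $M_{+,j}$ and $M_{-,j}$ be the numbers of positives and negatives in $\cS$, and let $F_{+,j}$ and $F_{-,j}$ be the empirical distribution functions of their scores. We write $\bM$ for the list of all sizes $M_{\pm,j}$. As in \cite{source}, we consider only outcomes in which these sizes are non-zero.

A corrector $\mathcal{A}$ returns either the label $F(u)$ or a rejection symbol $\reject$. Fix $j$ and put
\begin{align*}
\Acc&=\{\mathcal{A}(F(u),\Phi(u))=\ell_j\},\\
\Rej&=\{\mathcal{A}(F(u),\Phi(u))=\reject\},\\
C_+&=\{F(u)=\ell_j,\ \ell=\ell_j\},\\
C_-&=\{F(u)=\ell_j,\ \ell\neq\ell_j\}.
\end{align*}
Let $P_\pm=P(\,\cdot\mid C_\pm)$.

\begin{prob}
Bound from below the probability of $\Acc$ under $P_+$ and that of $\Rej$ under $P_-$, without any knowledge of $P_D$.
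\end{prob}

Since $\mathcal{A}$ depends on $\cS$, one must say how much of the data is held fixed in these probabilities. The statement in \cite{source} leaves this open. Its proof applies the law of total probability to an event concerning $\cS$, and thus averages over training sets. Yet the resulting acceptance bound is itself a function of $\cS$. Holding $\cS$ fixed does not help, as both bounds are then false (Section~\ref{sec:fixed}).

We condition on the \emph{pool} $\cT$, the multi-set obtained by adding $(u,\ell)$ to $\cS$ without recording which example is the new one. Formally, this is conditioning on the $\sigma$-algebra of events invariant under permutations of the $M+1$ examples. With this conditioning the inequalities of \cite{source} hold as written, and they imply the averaged ones.

\section{Main Results}\label{sec:main}

Algorithm~\ref{alg} recalls the corrector, which we do not modify. Theorem~\ref{thm} contains the bounds of \cite[Theorem~1]{source} as the outer inequalities in \eqref{eq:acc} and \eqref{eq:rej}.

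\subsection{Theory}\label{sec:theory}

\begin{algorithm}
\caption{The corrector of \cite{source}}\label{alg}
\small
\KwIn{$F$, $\Phi$, $\cS$, and $h_j$, $\Delta_j\in(0,1)$ for each $j$.}
For each $j$, set $\theta_j=F_{-,j}^\dagger(\Delta_j)$\;
Set $\mathcal{A}(\ell_j,z)=\reject$ if $h_j(z)\leq\theta_j$, and $\mathcal{A}(\ell_j,z)=\ell_j$ otherwise\;
\KwOut{The map $\mathcal{A}$.}
\end{algorithm}

\begin{thm}\label{thm}
In the setting of Section~\ref{sec:problem}, let $\mathcal{A}$ be given by Algorithm~\ref{alg}. Fix $j$ and write
\begin{gather*}
m=M_{+,j},\qquad n=M_{-,j},\qquad \Delta=\Delta_j,\\
\theta=F_{-,j}^\dagger(\Delta),\qquad a=F_{+,j}(\theta).
\end{gather*}
Then, almost surely under $P_+$ and $P_-$ respectively,
\begin{align}
P_+(\Acc\mid\cT)&\geq\frac{m(1-a)}{m+1}\geq 1-\psi(a,m),\label{eq:acc}\\
P_-(\Rej\mid\cT)&\geq\frac{n\Delta}{n+1}\geq\rho(\Delta,n).\label{eq:rej}
\end{align}
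Consequently, on average over training sets of given sizes,
\begin{equation}\label{eq:avg}
\begin{aligned}
P_+(\Acc\mid\bM)&\geq 1-\mathbb{E}[\psi(a,m)\mid\bM],\\
P_-(\Rej\mid\bM)&\geq\rho(\Delta,n).
\end{aligned}
\end{equation}
\end{thm}

\noindent\textit{Proof of Theorem~\ref{thm}.}
Any of the $M+1$ examples in $\cT$ can be held out as the new one, with the other $M$ used for training. Permuting the examples preserves their joint distribution, so these $M+1$ choices are equally likely given $\cT$. Given also $C_+$ (or $C_-$), the new example is therefore uniform among the positives (or negatives) of $\cT$. It suffices to count favourable choices.

\emph{Acceptance.} On $C_+$, the pool has $m+1$ positives. Holding out any of them leaves the negatives untouched, so the threshold is always $\theta$. By the definition of $a$, at least $m(1-a)$ of these positives score above $\theta$, and each of those is accepted when held out. This is the first inequality in \eqref{eq:acc}.

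\emph{Rejection.} On $C_-$, the pool has $n+1$ negatives, with scores $x_1\leq\dots\leq x_{n+1}$. When one is held out, the threshold is the $k$-th smallest remaining score, where $k=\lceil n\Delta\rceil\leq n$. If we hold out $x_i$ with $i\leq k$, the threshold is $x_{k+1}\geq x_i$, and the example is rejected. So at least $k\geq n\Delta$ choices are favourable. This is the first inequality in \eqref{eq:rej}.

What remains is a comparison of functions.

\begin{lem}\label{lem}
For all $b\in[0,1]$ and $r\in\Natural$,
\[
1-\psi(1-b,r)\leq\rho(b,r)\leq\frac{rb}{r+1}.
\]
\end{lem}

\noindent\textit{Proof of Lemma~\ref{lem}.}
Put $t=\max\{b-\varepsilon,0\}$ and $\delta=2e^{-2r\varepsilon^2}$. The first two expressions are the suprema over $\varepsilon$ of $t-\delta$ and of $t(1-\delta)$. Since $t\leq1$, we have $t-\delta\leq t(1-\delta)$.

If $\varepsilon\geq1/(r+1)$, then $t(1-\delta)\leq t\leq b-b/(r+1)$. Otherwise $2r\varepsilon^2<2r/(r+1)^2\leq 1/2$. Then $\delta\geq2(1-2r\varepsilon^2)>1$, and $t(1-\delta)\leq0$. $\square$

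\smallskip
\noindent\textit{Proof of Theorem~\ref{thm} continued.}
The lemma with $(b,r)=(1-a,m)$ and $(b,r)=(\Delta,n)$ completes \eqref{eq:acc} and \eqref{eq:rej}. On each of $C_\pm$ the pool determines $\bM$, and $C_\pm$ is independent of $\cS$. Taking expectations given $\bM$ therefore yields \eqref{eq:avg}. $\square$

\subsection{Discussion}

Nothing below is needed for the proof of Theorem~\ref{thm}.

\subsubsection{Tightness of the bounds}
The first inequality in \eqref{eq:acc} is an equality whenever the actual new example is rejected. If the scores have no ties, holding out $x_i$ with $i>k$ gives the threshold $x_k<x_i$. The rejection probability is then exactly $k/(n+1)$, so the first inequality in \eqref{eq:rej} is an equality when $n\Delta$ is an integer.

The factor $1-2e^{-2n\varepsilon^2}$ is positive only for $\varepsilon>\sqrt{\ln2/(2n)}$. Hence $\rho(\Delta,n)$, when positive, falls short of $\Delta$ by at least $\sqrt{\ln2/(2n)}$. The count falls short by less than $1/n$.

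\subsubsection{The bounds can fail for a fixed training set}\label{sec:fixed}
Take $q=2$, $\mathcal{U}=[0,1]\times\mathcal{L}$, $F(s,c)=c$, $\Phi(s,c)=s$ and $h_j(s)=s$. Let $s$, $c$ and the true label be independent and uniform. Take $\Delta=1/2$, and condition on all four sizes in $\bM$ being $50$. The choice $\varepsilon=1/5$ gives
\begin{align*}
\rho(1/2,50)&\geq 0.3\,(1-2e^{-4})>1/4,\\
\psi(0,50)&\leq 0.2+2e^{-4}<1/4.
\end{align*}
Here $P_-(\Rej\mid\cS)=\theta$ and $P_+(\Acc\mid\cS)=1-\theta$. Both of the following events have positive probability.
\begin{itemize}
\item All negative training scores are below $1/4$. Then $P_-(\Rej\mid\cS)<1/4<\rho(\Delta,n)$.
\item All negative training scores lie in $(1/2,3/4)$ and all positive ones exceed $3/4$. Then $a=0$, so $1-\psi(a,m)>3/4$, whereas $P_+(\Acc\mid\cS)<1/2$.
\end{itemize}
Thus $\cT$ cannot be replaced by $\cS$ in Theorem~\ref{thm}. Moreover $P_+(\Acc\mid\bM)=1-\mathbb{E}[\theta\mid\bM]=26/51<3/4$, so the expectation in \eqref{eq:avg} cannot be dropped.

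The corresponding step in \cite{source} is in the proof of its Lemma~1, where a probability averaged over the sample is bounded using a realised value of the empirical distribution function.

\subsubsection{What does hold for a fixed training set}
Given $\cS$, the bounds hold outside an exceptional set of training samples. This is a different statement from Theorem~\ref{thm}, but it does not need the DKW inequality either. We use Hoeffding's inequality \cite{hoeffding}: if $Z$ is binomial with parameters $(r,p)$ and $\varepsilon>0$, then each of the events $Z/r\geq p+\varepsilon$ and $Z/r\leq p-\varepsilon$ has probability at most $e^{-2r\varepsilon^2}$. The second half of the following argument is Vovk's \cite[Proposition~2a]{vovk2012}.

\begin{prop}\label{prop}
Given $\bM$, for each $\varepsilon>0$, the inequalities
\[
P_+(\Acc\mid\cS)\geq1-a-\varepsilon,\qquad
P_-(\Rej\mid\cS)\geq\Delta-\varepsilon
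\]
fail with probabilities at most $e^{-2m\varepsilon^2}$ and $e^{-2n\varepsilon^2}$, respectively.
\end{prop}

\noindent\textit{Proof of Proposition~\ref{prop}.}
Let $G_\pm$ be the distribution function of the new score under $P_\pm$. The two left-hand sides are $1-G_+(\theta)$ and $G_-(\theta)$. Given $\bM$, the positive and negative training scores are independent samples from $G_+$ and $G_-$. Given also $\theta$, the number $ma$ is thus binomial with parameters $(m,G_+(\theta))$, and Hoeffding's inequality proves the first claim.

For the second, we may assume $\varepsilon<\Delta$. Put $s=G_-^\dagger(\Delta-\varepsilon)$. Each negative score is strictly below $s$ with probability at most $\Delta-\varepsilon$. By right-continuity, $G_-(\theta)<\Delta-\varepsilon$ forces $\theta<s$, and then at least $n\Delta$ negative scores are strictly below $s$. Hoeffding's inequality applies again. $\square$

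\smallskip
The definition of $\psi$ gives $\psi(a,m)\geq\min\{1,a+\psi(0,m)\}$. So the original bounds $1-\psi(a,m)$ and $\rho(\Delta,n)$ hold given $\cS$, except with probabilities at most $e^{-2m\psi(0,m)^2}$ and $e^{-2n(\Delta-\rho(\Delta,n))^2}$.

\section{Example: The Pottery Correctors}\label{sec:example}

Table~\ref{tab} uses the parameters of the five pottery correctors in \cite{source}. It lists upper bounds on the probability of accepting a wrong decision. The values of $1-\rho$ are those reported there, and ours are rounded up. The count roughly halves the bound in every class. In that experiment the projectors were fitted on $\cS$, contrary to the hypotheses of the theorem. The table therefore compares the two formulas and does not certify those particular correctors.

\begin{table}[!t]
\caption{Upper bounds on accepting a wrong decision}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
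\hline
Class & $n$ & $\Delta$ & $1-\rho(\Delta,n)$ & $1-n\Delta/(n+1)$\\
\hline
1 & 288  & 0.9167 & 0.19 & 0.087\\
2 & 53   & 0.7925 & 0.43 & 0.223\\
3 & 64   & 0.8125 & 0.39 & 0.200\\
4 & 1562 & 0.9622 & 0.09 & 0.039\\
5 & 45   & 0.7778 & 0.46 & 0.240\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The guarantees of \cite{source} follow from two observations. Holding out a correct decision does not move the threshold, and each of the $\lceil n\Delta\rceil$ lowest-scoring errors is rejected when held out. These give both bounds for every distribution and all sample sizes, conditionally on the pooled data and hence on average. Concentration enters only when one asks for a confidence statement about a single trained corrector, and a binomial tail bound then suffices.

\begin{thebibliography}{99}

\bibitem{gorban2018} A.~N. Gorban, A.~Golubkov, B.~Grechuk, E.~M. Mirkes, and I.~Y. Tyukin, ``Correction of AI systems by linear discriminants: Probabilistic foundations,'' arXiv:1811.05321, 2018.

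\bibitem{gorban2021} A.~N. Gorban, B.~Grechuk, E.~M. Mirkes, S.~V. Stasenko, and I.~Y. Tyukin, ``High-dimensional separability for one- and few-shot learning,'' arXiv:2106.15416, 2021.

\bibitem{source} I.~Y. Tyukin, T.~Tyukina, D.~van Helden, Z.~Zheng, E.~M. Mirkes, O.~J. Sutton, Q.~Zhou, A.~N. Gorban, and P.~Allison, ``Weakly supervised learners for correction of AI errors with provable performance guarantees,'' arXiv:2402.00899, 2024.

\bibitem{journal} I.~Y. Tyukin \emph{et al.}, ``Coping with AI errors with provable guarantees,'' \emph{Information Sciences}, 2024.

\bibitem{DKW} A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz, ``Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator,'' \emph{Ann. Math. Statist.}, vol.~27, pp.~642--669, 1956.

\bibitem{Massart} P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, pp.~1269--1283, 1990.

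\bibitem{ermilova} A.~Ermilova \emph{et al.}, ``A statistical measure of trust in generative AI,'' arXiv:2611.30286, 2026.

\bibitem{reeve} H.~W.~J. Reeve, ``A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality,'' arXiv:2403.16651, 2024.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{vovk2012} V.~Vovk, ``Conditional validity of inductive conformal predictors,'' arXiv:1209.2673, 2012.

\bibitem{wilks} S.~S. Wilks, ``Determination of sample sizes for setting tolerance limits,'' \emph{Ann. Math. Statist.}, vol.~12, pp.~91--96, 1941.

\bibitem{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem{venn} V.~Vovk, G.~Shafer, and I.~Nouretdinov, ``Self-calibrating probability forecasting,'' in \emph{Advances in Neural Information Processing Systems 16}, 2003.

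\bibitem{crc} A.~N. Angelopoulos, S.~Bates, A.~Fisch, L.~Lei, and T.~Schuster, ``Conformal risk control,'' arXiv:2208.02814, 2022.

\end{thebibliography}

\end{document}
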